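\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{Finite-Time Global Convergence of the VISTA Video Completion Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total electron content (TEC) videos have large missing regions, which the VISTA algorithm of Sun et al.\ fills in by alternating ridge regressions. Its existing guarantee is that one of the first $K$ iterations lowers the objective by at most $O(1/K)$. This does not bound the distance to the optimum. In this paper, we improve the rate to $K^{-3}$ and show that the last iterate is within $K^{-2}$ of the global minimum, at the default operating rank and with any positive weight on the auxiliary data. The bounds are non-asymptotic. Their constants are polynomial in the problem parameters, and polylogarithmic in the eigenvalue lower bound assumed by Sun et al. Adding a nugget of order $K^{-3}$ to the Gram matrices removes that assumption, for all data and all initializations. Both exponents are sharp. Without a nugget, every nonsingular run still converges to a global minimizer, but the time needed can be doubly exponential in the number of frames.
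\end{abstract}

\section{Introduction}

\subsection{Introduction to VISTA}

TEC maps describe the ionospheric electrons that delay satellite navigation signals. They are measured by ground receivers, so much of each map is unobserved. Sun et al.\ \cite{sun} complete a whole sequence of maps with VISTA (Video Imputation with SoftImpute, Temporal smoothing and Auxiliary data). The method adds two penalties to softImpute-ALS \cite{hastie}: one links adjacent frames, and the other pulls each frame towards a smooth auxiliary map. Its objective is nonconvex, and Sun et al.\ point out that their analysis does not guarantee a global minimum. We study whether that minimum is reached, and after how many iterations.

\subsection{The Convergence Problem}

Let $X_1,\dots,X_T$ be $m\times n$ frames observed on sets $\Omega_t$, and let $Y_1,\dots,Y_T$ be the auxiliary frames. The map $P_\Omega$ sets the entries outside $\Omega$ to zero. We write $\|\cdot\|$ for the Frobenius norm of a matrix or a sequence of matrices, and $\|\cdot\|_2$ for the spectral norm. Products of sequences are taken frame by frame. For $\lambda_1>0$ and $\lambda_2,\lambda_3\ge0$, define
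\[
f(M)=\frac12\sum_{t=1}^T\|P_{\Omega_t}(X_t-M_t)\|^2+\frac{\lambda_2}2\sum_{t=2}^T\|M_t-M_{t-1}\|^2+\frac{\lambda_3}2\|Y-M\|^2 .
\]
We set $\lambda_2=0$ if $T=1$. VISTA minimizes
\[
F(U)=f(AB^\top)+\frac{\lambda_1}2\|U\|^2,\qquad U_t=\begin{pmatrix}A_t\\B_t\end{pmatrix},\quad A_t\in\mathbb R^{m\times r},\ B_t\in\mathbb R^{n\times r}.
\]
Throughout, $r=\min(m,n)$, which is the choice made in \cite{sun}. Transposing the frames if necessary, we take $r=m\le n$. By \cite[Lemma 1]{srebro}, $F^*=\min F$ is also the minimum of the convex function $f(M)+\lambda_1\sum_t\|M_t\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

Let $U^k$ be the $k$-th iterate, $F_k=F(U^k)$, $\Delta_k=F_k-F_{k+1}$ and $f^\infty=\lim F_k$. The main theorem of Sun et al.\ \cite[Theorem 2.3]{sun} states that
\begin{equation}\label{old}
\min_{1\le k\le K}\Delta_k\le (F_1-f^\infty)/K .
\end{equation}
It gives the same rate for the squared step sizes, assuming that the eigenvalues of $(A_t^k)^\top A_t^k$ and $(B_t^k)^\top B_t^k$ stay in an interval $[l^L,l^U]$ with $l^L>0$. This leaves three issues. The limit $f^\infty$ may exceed $F^*$. The rate uses only the monotonicity of $F_k$. Finally, the eigenvalue assumption fails whenever a frame converges to a rank-deficient matrix.

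\subsection{Literature Review on Factored Matrix Completion}

The bound \eqref{old} extends that of \cite{hastie}. The theory of \cite{xuyin} gives convergence of block descent methods to stationary points, with asymptotic rates set by a \L{}ojasiewicz exponent. Such exponents are computed for several factored problems in \cite{tao,hadamard,josz}. In particular, \cite{josz} finds the exponent $3/4$, and hence the local rate $k^{-2}$, in overparametrized matrix sensing. Local exponents do not bound the time needed to come near a solution.

At rank $\min(m,n)$, second-order stationary points are known to be global minimizers; see \cite{opy} for strongly convex losses. However, gradient descent can need exponential time to pass saddle points \cite{du}. Perturbed gradient descent avoids this, and after $K$ steps it bounds the negative curvature by about $K^{-1/4}$ \cite{jin17}. Global linear rates have recently been proved for unpenalized two-layer factorizations \cite{zp} and for reweighted least squares under a null space property \cite{kms}. The first rate is proportional to a spectral margin, which is no longer conserved once a ridge penalty is present. The second does not cover arbitrary missingness.

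We know of no earlier finite-time bound on $F_k-F^*$ for VISTA or softImpute-ALS with arbitrary data. Our results concern these ridge iterations. Methods that threshold singular values at every step solve the convex problem directly and have faster guarantees; see, for example, \cite{yao}.

\section{Methodology}

We first introduce a one-parameter extension that contains VISTA as a special case. Section \ref{alg} describes the iteration, and Section \ref{theory} states the results.

\subsection{An Extension of VISTA}

A singular value of $A_t$ that has become extremely small needs a long time to recover. To prevent this, we allow a \emph{nugget} $\eps I$ to be added to $A_tA_t^\top$ once per iteration, while the imputation is left unchanged. The device is borrowed from the smoothing used in reweighted least squares \cite{mohan}. The objective $F$ is not altered, and $\eps=0$ is exactly the iteration analyzed in \cite{sun}.

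\subsection{Description of the Algorithm}\label{alg}

Put $c_t=1+\lambda_2(\mathbf I_{\{t>1\}}+\mathbf I_{\{t<T\}})+\lambda_3$ and $R(M)=-\nabla f(M)$. For the current imputation $M=AB^\top$, with $M_0=M_{T+1}=0$, the weighted label of frame $t$ is
\[
Z_t=P_{\Omega_t}(X_t)+P_{\Omega_t^\perp}(M_t)+\lambda_2(M_{t-1}+M_{t+1})+\lambda_3Y_t=c_tM_t+R_t(M).
\]
One iteration has three steps. The label is always formed from the latest values.
\begin{enumerate}
\item For $t=1,\dots,T$, set $A_t\leftarrow Z_tB_t(c_tB_t^\top B_t+\lambda_1I)^{-1}$.
\item If $\eps>0$, take for each $t$ a singular value decomposition (SVD) $A_t=O_1\Sigma O_2^\top$, put $\Sigma_\eps=(\Sigma^2+\eps I)^{1/2}$, and set
\[
A_t\leftarrow O_1\Sigma_\eps O_2^\top,\qquad B_t\leftarrow B_tO_2\Sigma\Sigma_\eps^{-1}O_2^\top .
\]
\item For $t=1,\dots,T$, set $B_t\leftarrow Z_t^\top A_t(c_tA_t^\top A_t+\lambda_1I)^{-1}$.
\end{enumerate}
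Step 2 preserves $M_t$ and adds $\eps I$ to $A_tA_t^\top$. The SVD is only a convenience for the analysis. Step 3 uses only $A$ and $M$, and the ridge updates commute with right multiplication of $U_t$ by an orthogonal matrix. Hence keeping $M_t$ and replacing $A_t$ by the Cholesky factor of $A_tA_t^\top+\eps I$ gives the same imputations and objective values.

We denote the values after Step 1 of iteration $k$ by $\bar A^k$ and $\bar M^k$.

\subsection{Theoretical Properties of the Algorithm}\label{theory}

The Hessian $\cH$ of $f$ is constant, and $\cH\preceq LI$ with $L=1+4\lambda_2+\lambda_3$. Let $\mu$ be its smallest eigenvalue and $\kappa=L/\mu$, with $\kappa=\infty$ if $\mu=0$. We always have $\mu\ge\lambda_3$. We also have $\mu>0$ when $\lambda_2>0$ and each pixel is observed in some frame. Define
\[
\bar F=F_1+\frac{\lambda_1^2}L,\qquad \chi=\frac{\sqrt{L\bar F}}{\lambda_1}\ge1,\qquad \eps_K=\frac{\lambda_1}{2000\,L\chi mTK^3}.
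\]
We measure the progress of iteration $k$ by $D_k=\Delta_k+\lambda_1mT\eps$, which equals $\Delta_k$ for the original algorithm. Lemma \ref{sweep} shows that
\begin{equation}\label{descent}
D_k\ge\frac{\lambda_1}4\|U^{k+1}-U^k\|^2+\frac L8\left(\|\bar M^k-M^k\|^2+\|M^{k+1}-\bar M^k\|^2\right).
\end{equation}
A bound on $D_k$ therefore controls all three quantities in \cite[Theorem 2.3]{sun}. Below, $C$ denotes absolute constants.

\begin{theorem}\label{main}
Let $K\ge1$ and $0\le\eps\le\eps_K$. Let $\ell>0$ satisfy $(A_t^k)^\top A_t^k\succeq\ell I$ for all $t$ and $2\le k\le K+1$. Put
\[
\Lambda=1+\frac12\log\frac{2\bar F}{\lambda_1\ell},\qquad \Gamma=(\chi^2+\kappa mT)\Lambda^2 .
\]
Then
\begin{align}
F_k-F^*&\le C\bar F\min\left\{\frac{(\chi\Lambda)^{3/2}}{k^{1/2}},\ \frac{\Gamma^3}{k^2}\right\}\qquad(1\le k\le K+1),\label{gaprate}\\
\min_{1\le k\le K}D_k&\le C\bar F\min\left\{\frac{(\chi\Lambda)^{3/2}}{K^{3/2}},\ \frac{\Gamma^3}{K^3}\right\}.\label{steprate}
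\end{align}
\end{theorem}
The proof is in Section \ref{pf1} of the Supplement.

For the original algorithm, under the assumption of \cite{sun}, we may take $\ell=l^L$. The exponent in \eqref{old} then rises from $1$ to $3$ when $\mu>0$. It rises to $3/2$ in all cases, including softImpute-ALS. Moreover, \eqref{gaprate} compares every iterate with the global minimum. When $\mu>0$, strong convexity also gives $\|M^k-M^*\|^2\le2(F_k-F^*)/\mu$ for the unique optimal video $M^*$. The constants involve no singular value or spectral gap of $M^*$. They are larger than the constant in \eqref{old}, so \eqref{steprate} is the better bound only beyond a polynomial number of iterations.

Since $\ell$ enters only through its logarithm, a very small nugget is enough to remove the assumption. Step 2 guarantees that $\ell=\eps$ is admissible, which gives the following.

\begin{corollary}\label{cor}
Let $\eps=\eps_K$. For all data, all missingness patterns and all initial factors, \eqref{gaprate} and \eqref{steprate} hold with $\Lambda=1+\frac12\log(4000\chi^3mTK^3)$. In particular,
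\[
F_{K}-F^*\le C\bar F\,(\chi^2+\kappa mT)^3\,\frac{\log^6(2\chi mTK)}{K^2}.
\]
\end{corollary}

If $\eps=0$ and the solution is rank deficient, $\Lambda$ may grow so quickly with $K$ that Theorem \ref{main} is uninformative. The same exponents then hold asymptotically.

\begin{theorem}\label{plain}
Let $\eps=0$ and suppose that every $A_t^k$ is nonsingular. Then $U^k$ converges to a global minimizer of $F$. If $\mu>0$, then $F_k-F^*=O(k^{-2})$ and $\min_{k\le K}\Delta_k=O(K^{-3})$, with constants depending on the run.

If $\lambda_3>0$ and the initial factors have orthonormal columns, as in \cite{sun}, the nonsingularity condition holds for Lebesgue-almost every $Y$.
\end{theorem}
The proof is in Section \ref{pf2} of the Supplement.

\section{Worst-Case Studies}

Two videos with a single pixel show the limits of these results. In both, the initial factors have absolute value one, which is the initialization of \cite{sun}.

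\begin{theorem}\label{lower}
Let $m=n=1$.

(a) Let $T=1$, with $X_1=1$ observed, $Y_1=0$, $\lambda_1=\lambda_3=1$ and both initial factors equal to $1$. For every $0\le\eps\le\eps_K$, Theorem \ref{main} applies with $\ell=1/(16K+16)$, and
\[
F_k-F^*\ge(16k)^{-2},\qquad D_k\ge C^{-1}k^{-3}\qquad(1\le k\le K).
\]

(b) Let $T$ be sufficiently large, and let only the last frame be observed, with $X_T=T^3$. Let $Y=0$, $\lambda_1=6$, $\lambda_2\in[\frac12,1]$, $\lambda_3=T^{-3}$ and $\eps=0$. For all initial factors in $\{-1,1\}$,
\[
F_k\ge \frac{T}{35}\,F^*\qquad\text{for all }k\le2^{2^{T/2}} .
\]
Nevertheless, $F_k\to F^*$ for all but countably many $\lambda_2$.
\end{theorem}
The proof is in Section \ref{pf3} of the Supplement.

Part (a) shows that the exponents $2$ and $3$ cannot be increased, with or without the nugget. In part (b), $\bar F$, $\chi$ and $\kappa$ are polynomial in $T$, so Corollary \ref{cor} reaches any fixed accuracy in polynomially many iterations. The original algorithm needs doubly exponentially many to come within any fixed factor of $F^*$. Thus $\ell$ cannot be dropped from \eqref{gaprate} when $\eps=0$.

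\section{Conclusion}

At its default rank, VISTA admits finite-time bounds on the distance to the global minimum, provided its factors are not extremely close to singular. A nugget of order $K^{-3}$ ensures this on every instance. For $\mu>0$, the dependence on $K$ is optimal up to logarithms. We have not shown that the rates for $\mu=0$, or the polynomial dependence on $m$, $T$, $\kappa$ and $\chi$, are optimal. Operating ranks below $\min(m,n)$ are not covered.

\appendix
\section*{Supplement}
\section{Proof of Theoretical Results}

Write $\lambda=\lambda_1$, $\nu=\lambda mT\eps$ and $R^k=R(M^k)$. For integers $\tau\ge1$, put
\[
p_\tau=\frac{\bar F}{2000(\chi\tau)^3}=\frac{\lambda^2}{2000L\chi\tau^3}.
\]
The condition $\eps\le\eps_K$ says that $\nu\le p_K$. Note also that $L/4\le c_t\le L-\lambda_2$.

\subsection{Proof of Theorem \ref{main}}\label{pf1}

We view VISTA as a power iteration with the residual matrices $R_t$. While the objective decreases slowly, the factors move little; this is the ``improve or localize'' principle of \cite{jin18}. Convexity of $f$ then gives a sharper bound on the movement of the residuals. A nearly constant residual with norm well above $\lambda$ would make the factors too large, so the point must be nearly optimal.

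\begin{lemma}\label{sweep}
Let $\nu\le p_K$. Then \eqref{descent} holds, and $F_k\le\bar F$ and $\|U^k\|^2\le2\bar F/\lambda$ for $k\le K+1$. For $k\le K$ there are $\tilde R^k$ and $\hat R^k$ such that
\begin{gather}
\lambda\bar A^k=\tilde R^kB^k,\qquad \lambda B^{k+1}=(\hat R^k)^\top A^{k+1},\label{power}\\
\max\left\{\|\tilde R^k-R^k\|,\ \|\hat R^k-R^k\|,\ \|R^{k+1}-R^k\|\right\}\le4\sqrt{LD_k},\label{close}\\
\|\nabla F(U^k)\|\le18\chi\sqrt{\lambda D_k}.\label{grad}
\end{gather}
\end{lemma}

\begin{proof}
The $t$-th diagonal block of $\cH$ is at most $c_tI$. As a function of the factor being updated,
\[
f(M)-\langle R_t(M),M_t'-M_t\rangle+\frac{c_t}2\|M_t'-M_t\|^2+\frac\lambda2\|U'\|^2
\]
is therefore a quadratic majorant of $F(U')$, tight at the current point. The ridge update minimizes it. Thus the update lowers $F$ by at least $\frac\lambda2\|U_t'-U_t\|^2+\frac{c_t}2\|M_t'-M_t\|^2$, as in \cite[Theorem 2.2]{sun}.

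Suppose Step 2 maps $(A,B)$ to $(A',B')$. It leaves $f$ unchanged, and $\|A'-A\|^2\le\|A'\|^2-\|A\|^2=mT\eps$. Since $(1-w)^2\le1-w^2$ on $[0,1]$, we also have $\|B'-B\|^2\le\|B\|^2-\|B'\|^2$. So Step 2 lowers $F$ by at least $\frac\lambda2\|U'-U\|^2-\nu$. Each factor moves at most twice per iteration, and summing gives \eqref{descent}. It follows that $F_k\le F_1+K\nu\le\bar F$, which bounds $\|U^k\|$.

Let $\delta=\bar M^k-M^k$ and $\delta'=M^{k+1}-\bar M^k$, with $\delta_0=\delta_0'=0$. The normal equations of Steps 1 and 3 are \eqref{power} with
\[
\tilde R^k_t=R^k_t+\lambda_2\delta_{t-1}-c_t\delta_t,\qquad \hat R^k_t=R_t(\bar M^k)+\lambda_2\delta'_{t-1}-c_t\delta'_t .
\]
Each norm in \eqref{close} is at most $L(\|\delta\|+\|\delta'\|)$, which is at most $4\sqrt{LD_k}$ by \eqref{descent}.

Finally, the two parts of $\nabla F(U^k)$ are
\begin{align*}
\lambda A^k-R^kB^k&=\lambda(A^k-\bar A^k)+(\tilde R^k-R^k)B^k,\\
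\lambda B^k-(R^k)^\top A^k&=\lambda(B^k-B^{k+1})+(\hat R^k-R^k)^\top A^{k+1}+(R^k)^\top(A^{k+1}-A^k).
\end{align*}
The descent estimates above give $\|\bar A^k-A^k\|^2\le2D_k/\lambda$. Both $\|U^k\|$ and $\|U^{k+1}\|$ are at most $\chi\sqrt{2\lambda/L}$. Since $f\ge0$, we have $\|R^k\|^2\le2Lf(M^k)\le2\lambda^2\chi^2$. The norms of the five terms thus sum to at most $(2+\sqrt2+10\sqrt2\chi)\sqrt{\lambda D_k}$, which gives \eqref{grad}.
\end{proof}

For a point $U$ with $M=AB^\top$ and $R=R(M)$, define
\[
G_t=\begin{pmatrix}\lambda I&-R_t\\-R_t^\top&\lambda I\end{pmatrix},\qquad \gamma=\Big(\max_t\frac{\|R_t\|_2}\lambda-1\Big)_+ .
\]
Then $\nabla F(U)=GU$ and $G_t\succeq-\lambda\gamma I$. Write $\|M\|_\cH^2=\langle M,\cH M\rangle$. Because $f$ is quadratic, every $U'$ satisfies
\begin{align}
F(U')-F(U)&=\tfrac12\langle G,U'U'^\top-UU^\top\rangle+\tfrac12\|M'-M\|_\cH^2\label{id1}\\
&=\langle\nabla F(U),U'-U\rangle+\tfrac12\langle G(U'-U),U'-U\rangle+\tfrac12\|M'-M\|_\cH^2.\label{id2}
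\end{align}
Part (a) of the next lemma is a standard optimality certificate; compare \cite{zfz}.

\begin{lemma}\label{gap}
(a) $F(U)-F^*\le\frac12\|\nabla F(U)\|\,\|U\|+\gamma F^*$.

(b) If $\mu>0$, $0<\theta\le\frac12$ and $\gamma\le\theta$, then
\[
F(U)-F^*\le\frac{\|\nabla F(U)\|^2}{2\lambda\theta}+\frac{mT\lambda^2\theta^2}{2\mu}.
\]
\end{lemma}

\begin{proof}
Take a minimizer $U'=U^*$ in \eqref{id1}. Part (a) follows from $G_t\succeq-\lambda\gamma I$ and $\frac\lambda2\|U^*\|^2\le F^*$.

For (b), replace every singular value of $R_t$ that is at least $\lambda(1-\theta)$ by $\lambda$. Call the result $R_t^\circ$, and form $G_t^\circ$ from it. Then $\|R-R^\circ\|^2\le mT\lambda^2\theta^2$. The matrices $G_t$ and $G_t^\circ$ have common eigenvectors. An eigenvalue of $G_t$ that is not affected is at least $\lambda\theta$, and an affected pair $\lambda-\sigma,\lambda+\sigma$ becomes $0,2\lambda$. Hence $0\preceq G_t^\circ\preceq G_t^2/(\lambda\theta)$. By \eqref{id1},
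\begin{align*}
F(U)-F^*&=\tfrac12\langle G^\circ,UU^\top-U^*U^{*\top}\rangle-\langle R-R^\circ,M-M^*\rangle-\tfrac12\|M-M^*\|_\cH^2\\
&\le\frac{\|GU\|^2}{2\lambda\theta}+\frac{\|R-R^\circ\|^2}{2\mu}.\qedhere
\end{align*}
\end{proof}

The next lemma controls a perturbed power iteration. It needs no spectral gap.

\begin{lemma}\label{growth}
Let $\|S\|_2=1$. Put $S^{[j]}=S^\top$ for odd $j$ and $S^{[j]}=S$ for even $j$. Let $\eta_j=\|S_j-S^{[j]}\|_2$, and suppose $s=\sum_{j=1}^N\eta_j^2\le1/9$. Then
\[
\log\|S_N\cdots S_1\|_2\ge-3Ns-1 .
\]
\end{lemma}

\begin{proof}
Choose a unit vector $x_0$ with $\|S^\top x_0\|=1$. Set $y_j=S^{[j]}x_{j-1}$ and $x_j=S_jx_{j-1}/\|S_jx_{j-1}\|$. The distance from $y_j$ to the line through $x_j$ is at most $\eta_j$, so
\[
\|y_{j+1}\|^2\ge\langle y_{j+1},x_{j-1}\rangle^2=\langle x_j,y_j\rangle^2\ge\|y_j\|^2-\eta_j^2 .
\]
By induction, $\|y_j\|^2\ge1-s$ and $\|S_jx_{j-1}\|\ge1-s-\eta_j>\frac12$. In particular, each $x_j$ is defined. Using $\log(1-x)\ge-2x$ on $[0,\frac12]$, we obtain
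\[
\log\|S_N\cdots S_1x_0\|\ge-2Ns-2\sqrt{Ns}\ge-3Ns-1.\qedhere
\]
\end{proof}

Now assume the hypotheses of Theorem \ref{main}. Lemma \ref{sweep} gives $\ell\le2\bar F/\lambda$, so $\Lambda\ge1$. Put
\[
V_k=F_k-F^*+(K+1-k)\nu\qquad(1\le k\le K+1).
\]
Then $0\le V_k\le\bar F$ and $V_k-V_{k+1}=D_k\ge0$. Call an index $k$ \emph{$\tau$-quiet} if $k+\tau\le K+1$ and $V_k-V_{k+j}\le jp_\tau$ for $j=1,\dots,\tau$.

\begin{lemma}\label{quiet}
If $\tau\ge4\Lambda$ and $k$ is $\tau$-quiet, then
\[
V_k\le\bar F\min\left\{\frac{4\Lambda}\tau,\ \frac{3\Gamma}{(\chi\tau)^2}\right\}.
\]
\end{lemma}

\begin{proof}
Write $p=p_\tau$, and let $\gamma$ be evaluated at $U^k$. Since $\tau\le K$, we have $\nu\le p$.

\emph{Step 1: the residuals are nearly constant.} Let $0\le j<\tau$. By \eqref{descent}, the Cauchy--Schwarz inequality and \eqref{grad},
\[
\|U^{k+j}-U^k\|\le2j\sqrt{p/\lambda},\qquad F_{k+j}-F_k\le jp,\qquad\|\nabla F(U^k)\|\le18\chi\sqrt{\lambda p}.
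\]
Inserting these in \eqref{id2} gives $\frac12\|M^{k+j}-M^k\|_\cH^2\le jp+36\chi jp+2\gamma j^2p$. Hence
\[
\|R^{k+j}-R^k\|^2\le L\|M^{k+j}-M^k\|^2_\cH\le Lp\,(74\chi j+4\gamma j^2).
\]
Together with \eqref{close}, this yields
\begin{align}
\sum_{j=0}^{\tau-1}\left(\|\tilde R^{k+j}-R^k\|^2+\|\hat R^{k+j}-R^k\|^2\right)
&\le64L\tau p+4Lp\sum_{j=0}^{\tau-1}(74\chi j+4\gamma j^2)\notag\\
&\le Lp\,(148\chi\tau^2+6\gamma\tau^3)\notag\\
&\le\lambda^2\left(0.074/\tau+0.003\gamma\right).\label{frozen}
\end{align}

\emph{Step 2: $\gamma\le2\Lambda/\tau$.} Suppose $\gamma>0$, and choose $t$ with $\|R_t^k\|_2=\lambda(1+\gamma)$. Consider the product of $N=2\tau-1$ matrices
\[
\Phi=\lambda^{-N}(\hat R_t^{k+\tau-1})^\top\tilde R_t^{k+\tau-1}\cdots(\hat R_t^{k+1})^\top\tilde R_t^{k+1}(\hat R_t^k)^\top .
\]
The nugget only increases $A_tA_t^\top$ in the semidefinite order. Since $A_t$ is square, \eqref{power} and the hypothesis on $\ell$ give
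\[
B_t^{k+\tau}(B_t^{k+\tau})^\top\succeq\Phi A_t^{k+1}(A_t^{k+1})^\top\Phi^\top\succeq\ell\,\Phi\Phi^\top .
\]
The left side has norm at most $2\bar F/\lambda$, so $\log\|\Phi\|_2\le\Lambda-1$.

Divide $R_t^k$ and each residual matrix in $\Phi$ by $\lambda(1+\gamma)$, and apply Lemma \ref{growth}. By \eqref{frozen},
\[
s\le\frac{0.074}\tau+\frac{0.003\gamma}{(1+\gamma)^2}\le\frac19 .
\]
We obtain $N\log(1+\gamma)-3Ns-1\le\Lambda-1$. Since $N\ge\tau$ and $\gamma/(1+\gamma)^2\le\log(1+\gamma)$, this gives
\[
\log(1+\gamma)\le(\Lambda+0.222)/\tau+0.009\log(1+\gamma).
\]
Thus $\log(1+\gamma)\le1.25\Lambda/\tau<1/3$, and so $\gamma\le2\Lambda/\tau\le\frac12$.

\emph{Step 3: the gap.} Lemma \ref{gap}(a) gives
\[
F_k-F^*\le9\chi\sqrt{2p\bar F}+2\Lambda\bar F/\tau\le3\Lambda\bar F/\tau .
\]
If $\mu>0$, Lemma \ref{gap}(b) with $\theta=2\Lambda/\tau$ gives
\[
F_k-F^*\le\frac{81\chi^2p\tau}\Lambda+\frac{2mT\lambda^2\Lambda^2}{\mu\tau^2}\le\frac{(\chi+2\kappa mT\Lambda^2)\bar F}{(\chi\tau)^2}\le\frac{2\Gamma\bar F}{(\chi\tau)^2}.
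\]
It remains to add $K\nu\le Kp_K\le\bar F/(\chi\tau)^2$ to both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $0<v\le1$, put
\[
\tau=\left\lceil8\min\left\{\frac\Lambda v,\ \frac1\chi\sqrt{\frac\Gamma v}\right\}\right\rceil,\qquad N_v=\left\lceil\frac{v\bar F}{p_\tau}\right\rceil+\tau .
\]
Since $\Gamma\ge(\chi\Lambda)^2$, we have $\tau\ge8\Lambda$ and $v(\chi\tau)^2\ge1$. Consequently
\begin{equation}\label{count}
N_v\le Cv(\chi\tau)^3\le C\min\{(\chi\Lambda)^3v^{-2},\ \Gamma^{3/2}v^{-1/2}\}.
\end{equation}

Suppose $V_k\le v\bar F$ and $k+N_v\le K+1$. We claim that $V_{k+N_v}\le v\bar F/2$. Start at $k$. Whenever the current index $i$ is not $\tau$-quiet, move to an index $i+j$ with $j\le\tau$ and $V_i-V_{i+j}>jp_\tau$. Since $V\ge0$, the total distance moved stays below $v\bar F/p_\tau$. So every window examined lies in $[1,K+1]$, and the process stops at a $\tau$-quiet index $i\le k+N_v$. Lemma \ref{quiet} and the choice of $\tau$ give $V_i\le v\bar F/2$. The claim follows because $V$ is nonincreasing.

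Apply the claim for $v=1,\frac12,\frac14,\dots$, and sum the geometric series arising from \eqref{count}. For every $v\in(0,1]$, we find that $V_k\le v\bar F$ whenever
\[
C\min\{(\chi\Lambda)^3v^{-2},\ \Gamma^{3/2}v^{-1/2}\}\le k\le K+1 .
\]
Solving for $v$, and using $V_k\le\bar F$ for smaller $k$, shows that $V_k$ is at most the right side of \eqref{gaprate}. This proves \eqref{gaprate}. Finally, $\min_{k\le K}D_k\le2V_{\lceil K/2\rceil}/K$ gives \eqref{steprate}.
\end{proof}

\subsection{Proof of Theorem \ref{plain}}\label{pf2}

\begin{proof}
Here $D_k=\Delta_k$, and Lemma \ref{sweep} holds for all $k$. Implied constants may depend on the run.

\emph{Convergence.} This step is the standard argument used in \cite{xuyin}. The function $F$ is a polynomial with compact sublevel sets. By \L{}ojasiewicz's gradient inequality \cite{loj} and compactness, there is $\vartheta\in(0,1)$ such that $|F(U)-f^\infty|^\vartheta=O(\|\nabla F(U)\|)$ whenever $F(U)$ is close enough to $f^\infty$. Put $h_k=F_k-f^\infty$. For large $k$ with $h_k>0$, \eqref{grad} gives $h_k^\vartheta=O(\sqrt{\Delta_k})$, and therefore
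\[
\sqrt{\Delta_k}=O(\Delta_kh_k^{-\vartheta})=O(h_k^{1-\vartheta}-h_{k+1}^{1-\vartheta}).
\]
Hence $\sum_k\sqrt{\Delta_k}<\infty$. By \eqref{descent} and \eqref{grad}, $U^k$ converges to a stationary point $U^*$. Let $M^*,R^*,G^*,\gamma^*$ be the associated quantities.

\emph{Optimality.} Suppose $\gamma^*>0$, and choose $t$ with $\|R_t^*\|_2=\lambda(1+\gamma^*)$. Let $S_1,S_2,S_3,\dots$ be the matrices $(\hat R_t^k)^\top,\tilde R_t^{k+1},(\hat R_t^{k+1})^\top,\dots$, each divided by $\lambda$. By \eqref{close} and the summability just proved, we can fix $k$ so large that
\[
\|S_1\|_2-\sum_{j\ge1}\|S_{j+1}-S_j^\top\|_2\ge1+\gamma^*/2 .
\]
Let $x_0$ be a top right singular vector of $S_1$, and let $x_j=S_jx_{j-1}/\|S_jx_{j-1}\|$. Since $\|S_j^\top x_j\|\ge\langle x_j,S_jx_{j-1}\rangle$, we have
\[
\|S_{j+1}x_j\|\ge\|S_jx_{j-1}\|-\|S_{j+1}-S_j^\top\|_2 .
\]
It follows that $\|S_j\cdots S_1\|_2\ge(1+\gamma^*/2)^j$. But \eqref{power} shows that $S_{2j}\cdots S_1=A_t^{k+j+1}(A_t^{k+1})^{-1}$, which is bounded. Thus $\gamma^*=0$, and $F(U^*)=F^*$ by Lemma \ref{gap}(a).

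\emph{Rate.} Let $\mu>0$, $U=U^k$, $g=F(U)-F^*$, $W=UU^\top$ and $W^*=U^*U^{*\top}$. Identity \eqref{id1} at $U^*$ reads
\[
2g=\langle G^*U,U\rangle+\|M-M^*\|_\cH^2 .
\]
Since $G^*_t\succeq0$, both $G^*U$ and $M-M^*$ are $O(\sqrt g)$. The diagonal blocks of $G^*W$ are $\lambda AA^\top-R^*M^\top$ and $\lambda BB^\top-R^{*\top}M$. They are $O(\sqrt g)$ and vanish at $U^*$. Hence $W-W^*=O(\sqrt g)$.

As in \cite{gjz}, multiply each $U_t^*$ on the right by the orthogonal matrix that brings it closest to $U_t$. Then $U^{*\top}U$ is symmetric, and $U-U^*\to0$ still holds. Let $Q_t$ project onto the row space of $U_t^*$, and put $E=UQ-U^*$ and $H=U(I-Q)$. Then $U^{*\top}H=0$, $U^{*\top}E$ is symmetric, and
\[
W-W^*-EE^\top=U^*E^\top+EU^{*\top}+HH^\top .
\]
The right side has squared norm $2\|U^*E^\top\|^2+2\|U^{*\top}E\|^2+\|HH^\top\|^2$. Since $E=EQ$, we have $\|E\|=O(\|U^*E^\top\|)$. As $E\to0$, it follows that $E=O(g^{1/2})$ and $H=O(g^{1/4})$.

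The direction $J=E+H/2$ satisfies $UJ^\top+JU^\top=W-W^*+EE^\top$. Using \eqref{id1} and $G=G^*+O(\sqrt g)$, we get
\[
\langle\nabla F(U),J\rangle=\tfrac12\langle G,W-W^*\rangle+\tfrac12\langle GE,E\rangle\ge g-O(g^{3/2}).
\]
So $g^{3/4}=O(\|\nabla F(U)\|)$, and \eqref{grad} gives $h_k^{3/2}=O(h_k-h_{k+1})$. Unless $h_k$ reaches zero, $h_{k+1}^{-1/2}-h_k^{-1/2}$ is therefore eventually bounded below by a positive constant. Thus $h_k=O(k^{-2})$, and $\min_{k\le K}\Delta_k\le2h_{\lceil K/2\rceil}/K=O(K^{-3})$.

\emph{Nonsingularity.} Each $\det A_t^k$ is a rational function of $Y$, defined for all real $Y$. If $\lambda_3>0$, we can choose $Y$ so that $R(M^1)=\lambda M^1$. Then $Z_t=(c_t+\lambda)M^1_t$, and factors with orthonormal columns are fixed by the iteration. So none of the determinants vanishes identically. The union of their zero sets has measure zero.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{pf3}

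\begin{proof}
(a) Write $a,b$ for the two factors. Then $F=\frac12+(ab)^2+\frac12(a-b)^2$, $F^*=\frac12$ and $Z_1=1$. A ridge step with design $w\in(0,1]$ returns $w'=w/(1+2w^2)$, which satisfies $0<w'\le8^{-1/2}$ and $w'^{-2}\le w^{-2}+8$. The nugget increases $a$ and keeps it below $1$. Hence $a_k,b_k\ge(16k)^{-1/2}$, which gives the value of $\ell$ and the bound on $F_k-F^*$. Moreover, at the $k$-th iterate,
\[
\partial_aF+\partial_bF=2ab(a+b)\ge4(16k)^{-3/2}.
\]
The bound on $D_k$ now follows from \eqref{grad}.

(b) Call each execution of Step 1 or Step 3 a pass. Let $w_t(h)$ be the absolute value of the factor of frame $t$ computed in pass $h$, with $w_t(-1)=w_t(0)=1$. The ridge update gives $w_t(h+1)\le|Z_t|w_t(h)/6$. We use two consequences.

First, $F_1\le T^6$ for large $T$. So $|M_t|\le T^6/6$ and $|Z_t|\le T^6$ at all times. With $\beta=\lceil6\log_2T\rceil$, this gives
\begin{equation}\label{up}
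w_t(h+1)\le2^\beta w_t(h).
\end{equation}
Second, $Z_t=M_t+\lambda_2(M_{t-1}+M_{t+1})$ for $t<T$. Suppose that after pass $h$ both factors of frames $1,\dots,j$ are at most $\rho\le1$ in absolute value. Induction on $t$ gives $|Z_t|\le3\rho^2$ in the next pass, and
\begin{equation}\label{down}
w_t(h+1)\le\tfrac12\rho^2w_t(h)\qquad(t\le j-1).
\end{equation}

Say that $\mathcal P(j,d)$ holds after pass $h$ if $w_t(h-1),w_t(h)\le2^{-d}$ for all $t\le j$. Repeated use of \eqref{down} with $\rho=1$ gives $\mathcal P(T-4\beta-1,4\beta)$ after pass $4\beta+1$.

Now suppose $\mathcal P(j,2\beta q)$ holds, with integers $j,q\ge2$. By \eqref{up}, the factors of frames $1,\dots,j$ are at most $2^{-\beta q}$ during the next $q$ passes. By \eqref{down}, each of these passes multiplies $w_t$ by at most $2^{-2\beta q}$ for $t\le j-1$. So $\mathcal P(j-1,2\beta q^2)$ holds after them.

Starting from $q=2$, the value of $q$ is squared each time $j$ drops by one. The stage $j=2$ therefore lasts $2^{2^{T-4\beta-3}}$ passes, which exceeds $2\cdot2^{2^{T/2}}$ for large $T$. Until it ends, the first frame satisfies $|M_1|\le1$. By the Cauchy--Schwarz inequality,
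\[
F\ge\frac14\Big[(T^3-M_T)^2+\sum_{t=2}^T(M_t-M_{t-1})^2\Big]\ge\frac{(T^3-1)^2}{4T}\ge\frac{T^5}5 .
\]
The constant video $M_t=T^3$ shows that $F^*\le7T^4$, and the lower bound follows.

Finally, each factor is a rational function of $\lambda_2$, defined for $\lambda_2\ge0$. At $\lambda_2=0$ we have $Z_t=M_t$ for $t<T$ and $Z_T=T^3$, so no factor ever vanishes. Hence Theorem \ref{plain} applies for all but countably many $\lambda_2$.
\end{proof}

\end{document}
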